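# Rank-Weighted Noise Is Asymptotically Optimal for Differential Privacy under Symmetric Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Several noise distributions improve on the Gaussian mechanism for differential privacy (DP) in numerical comparisons, including the offset-symmetric Gaussian tail (OSGT) distribution of Sadeghi and Korki. We find the best possible mechanism for every sensitivity set that is invariant under permutations and sign changes, when the dimension is high and the noise is large relative to the sensitivity. It adds Laplace-type noise in which each coordinate is weighted according to its rank, and it can be sampled in linear time. Every mechanism, additive or not, is matched by one of this form along its privacy curve and its Rényi curve, with error moments larger by a factor of at most $1+o(1)$. The optimal variance, including its leading constant, is therefore the value of an explicit convex program. The optimum can be approached with sub-Gaussian tails. Independent noise loses at most a factor of 6, which is tight, and loses nothing for sparse queries. Finally, for small $\delta$ and in any dimension, we characterize when the Gaussian mechanism can be improved by a constant factor. Whenever any mechanism achieves this, an OSGT mechanism does.

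**Index Terms**—Differential privacy, optimal mechanisms, Gaussian mechanism, approximate differential privacy, Rényi differential privacy.

## I. Introduction

The usual way to release a vector of statistics under differential privacy (DP) [2] is to perturb each entry with independent Laplace or Gaussian noise. In a release such as a census, the privacy budget is fixed in advance, so constant factors in the noise variance matter. So does the frequency of large errors.

Sadeghi and Korki [1] proposed the OSGT distribution, whose density is proportional to the product of a Gaussian and a Laplace density. They showed numerically that it can give a smaller $\delta$ than the Gaussian at equal variance. They conjectured that the exact $\delta$ can also be smaller for $k$-dimensional queries. Such comparisons do not reveal how much more could be gained, which leads to the following question:

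*Which mechanism has the least error at a given privacy level, can it have sub-Gaussian tails, and when is it better than the Gaussian mechanism?*

We answer it for symmetric sensitivity sets, using the following family.

**Definition 1** (Ranked Laplace and Ranked OSGT Distributions). A *weight vector* is a nonzero $s\in\mathbb R^k$ with $0\le s_1\le\dots\le s_k$. Let $|y|_{(1)}\le\dots\le|y|_{(k)}$ be the sorted magnitudes of $y\in\mathbb R^k$, and put

$$\|y\|_s=\sum_{i=1}^k s_i|y|_{(i)}.$$

The *ranked Laplace* distribution $\mathcal R(s)$ has density proportional to $\exp(-\|y\|_s)$. The *ranked OSGT* distribution $\mathcal R(s,\sigma^2)$ has density proportional to $\exp(-\|y\|_2^2/(2\sigma^2)-\|y\|_s)$.

Equal weights give independent and identically distributed (i.i.d.) Laplace and OSGT noise, respectively. In general, the coordinate of rank $i$ receives the offset $\sigma^2s_i$.

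### A. Related Work

Other proposed replacements for the Gaussian include flipped Huber noise [4], generalized Gaussian noise with an optimized shape [5], and the $\ell_2$ mechanism [6]. These works compare particular families. For one query under pure DP, the staircase distribution is the optimal additive noise [7].

For general linear queries, the geometric approach [8]–[11] determines the optimal error up to factors that are polylogarithmic in the dimension or in $1/\delta$. Steinke and Ullman [12] found the dependence on $\delta$ for counting queries up to constants.

The closest sharp results concern the Gaussian mechanism. Dong, Su and Zhang [13] proved its optimality within a class of noise distributions obeying a central limit theorem. Wei, Bienstock and Polychroniadou [14] proved its optimality among additive mechanisms for Euclidean sensitivity, with a small fixed $\delta$ and $k\to\infty$. We treat every symmetric sensitivity set and arbitrarily small $\delta$, where the Gaussian is often not optimal.

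The distribution $\mathcal R(s)$ has the $K$-norm form of Hardt and Talwar [8]. The standard choice of unit ball is the convex hull of the sensitivity set, which is best in containment, entropy and conditional variance [15], and can be sampled efficiently in important cases [16]. Our ball is generally different.

Several ingredients are borrowed. The norm $\|\cdot\|_s$ is the SLOPE penalty [17], and $\mathcal R(s)$ appears as a Bayesian prior in [18]. Our sampler follows Rényi's representation of exponential order statistics [19]. Conditioning a score on signs and ranks comes from the theory of rank tests [20]. Reductions to additive noise appear in [9], [11]. The integration by parts in Appendix E is in the spirit of the score attack [21].

### B. Main Contributions

- We prove that, when the noise is large relative to the sensitivity, every mechanism is matched by a ranked Laplace mechanism up to a vanishing relative error (Theorem 2). One weight vector serves simultaneously for the privacy curve, the Rényi curve and any bounded range of error moments.
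- We obtain the optimal variance from a convex program in $k$ variables (Corollary 1). For contribution-bounded sums under pure DP, the solution combines the $1$-norm and the $\infty$-norm, and can have 10% less variance than the $K$-norm mechanism (Corollary 2).
- We show that ranked OSGT noise approaches the optimum with sub-Gaussian tails (Proposition 3).
- We show that the worst-case cost of i.i.d. noise is a factor of exactly 6 in variance, and that there is no cost for sparse queries (Theorem 3).
- We give a necessary and sufficient condition for the Gaussian mechanism to be asymptotically optimal, and show that i.i.d. OSGT noise beats it whenever the condition fails (Theorem 4). This settles the conjecture of [1] at leading order for small $\delta$.

Section II fixes the model and Section III describes the distribution. Section IV states the privacy and optimality results, and Section V concludes. Longer proofs are in the appendices.

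## II. Preliminaries

Let $\mathbb G$ be the group of signed permutation matrices of order $k$, and let $\Pi$ be a uniform random element of $\mathbb G$.

**Definition 2** (Symmetric Sensitivity). A compact set $K\subset\mathbb R^k$ is *symmetric* if it is invariant under $\mathbb G$. We assume $\Delta=\max_{v\in K}\|v\|_2>0$. A query $q$ has sensitivity set $K$ if $q(x')-q(x)\in K$ for all neighboring datasets $x\sim x'$.

Throughout, $K$ is symmetric. Examples are the $\ell_p$ balls and

$$K_b=\{v\in\{-1,0,1\}^k:\ v\text{ has at most }b\text{ nonzero entries}\},$$

which describes $k$ counts of which one person can change at most $b$.

Our privacy guarantees hold for every query with sensitivity set $K$. Optimality refers to the *sum query*. There, a dataset is a finite multiset of points of $K$, of any size, $q(x)$ is its sum, and neighbors differ by adding or removing one point.

**Definition 3** (Privacy Curves and Error). Let $H_\varepsilon(P\|P')=\sup_E\{P(E)-e^\varepsilon P'(E)\}$, and let $D_\alpha$ be the Rényi divergence of order $\alpha>1$. For a mechanism $M$, put

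$$\delta_M(\varepsilon)=\sup_{x\sim x'}H_\varepsilon(M(x')\|M(x)),\qquad D_\alpha(M)=\sup_{x\sim x'}D_\alpha(M(x')\|M(x)),$$

$$\operatorname{err}_p(M)=\sup_x\Big(\tfrac1k\,\mathbb E\|M(x)-q(x)\|_p^p\Big)^{1/p}.$$

Thus $M$ is $(\varepsilon,\delta)$-DP exactly when $\delta_M(\varepsilon)\le\delta$. We write $\operatorname{err}_p(Y)$ for the error of the additive mechanism $q(x)+Y$. Let $V^*$ be the infimum of $\operatorname{err}_2(M)^2$ over all $(\varepsilon,\delta)$-DP mechanisms for the sum query, including biased and data-dependent ones.

**The Gaussian mechanism:** Put $t=\log(1/\delta)$. The exact privacy curve in [3] shows that, for fixed $\varepsilon$ and $\delta\to0$, the least admissible Gaussian variance is

$$V^{\mathcal N}=(1+o(1))\,2t\Delta^2/\varepsilon^2. \tag{1}$$

**The OSGT mechanism:** The noise coordinates are i.i.d. with density proportional to $\exp(-(|y|+m)^2/(2\sigma^2))$. For $\sigma=1$, the variance is [1, Proposition 1]

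$$V_m=1+m^2-\frac{m e^{-m^2/2}}{\sqrt{2\pi}\,Q(m)}, \tag{2}$$

where $Q$ is the standard Gaussian tail function. Let $V^{\mathcal T}$ be the infimum of the variances of $(\varepsilon,\delta)$-DP OSGT mechanisms.

The *score* of a random vector $Y$ with density $f$ is $-\nabla\log f(Y)$. We will use Khintchine's inequality $\mathbb E|\sum_i c_i\xi_i|\ge\|c\|_2/\sqrt2$ for independent uniform signs $\xi_i$ [22], and the elementary bound

$$(e^z-e^\varepsilon)_+\le e^{\varepsilon+\alpha(z-\varepsilon)}\qquad(\alpha\ge1). \tag{3}$$

## III. Properties of the Ranked Laplace Distribution

### A. Sampling and Variance

For a weight vector $s$, define the tail sums $r_i=\sum_{j\ge i}s_j$.

**Proposition 1.** Let $E_1,\dots,E_k$ be independent standard exponential variables, independent of $\Pi$, and let $Z_i=\sum_{j\le i}E_j/r_j$. Then $\Pi Z$ has distribution $\mathcal R(s)$, and its score is $\Pi s$. Each coordinate has mean zero and variance

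$$V(s)=\frac1k\sum_{i=1}^k\Big[\Big(\sum_{j\le i}\frac1{r_j}\Big)^2+\sum_{j\le i}\frac1{r_j^2}\Big]. \tag{4}$$

*Proof.* The density is $\mathbb G$-invariant, and the images of the cone $\{0<y_1<\dots<y_k\}$ partition $\mathbb R^k$ up to a null set. On this cone,

$$\|y\|_s=\langle s,y\rangle=\sum_jr_j(y_j-y_{j-1}),\qquad y_0=0.$$

The gaps are therefore independent exponentials with rates $r_j$, and the gradient of $\|y\|_s$ is $s$. Formula (4) is $k^{-1}\sum_i\mathbb EZ_i^2$. ∎

Sampling takes $O(k)$ operations. If $\lambda=r_1/k$ is the mean weight, then $\mathbb EZ_i\ge i/(k\lambda)$, and hence

$$\operatorname{err}_1(\mathcal R(s))\ge\frac1{2\lambda},\qquad V(s)\ge\frac1{3\lambda^2}. \tag{5}$$

### B. Averaging the Weights

For $a\in\mathbb R^k$, let $\mathcal C(a)$ be the convex hull of its $\mathbb G$-orbit. This set is closed under permuting coordinates, changing signs, setting coordinates to zero, and averaging over a block of coordinates.

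**Proposition 2.** If $s\in\mathcal C(a)$ and $\varphi$ is convex, then $\mathbb E\varphi(\Pi s)\le\mathbb E\varphi(\Pi a)$.

*Proof.* The map $s\mapsto\mathbb E\varphi(\Pi s)$ is convex and is constant on the orbit of $a$. ∎

## IV. Proposed Mechanism and Its Privacy Performance

### A. Approximate and Rényi Differential Privacy

Define

$$\hat\delta_s(\varepsilon)=\max_{v\in K}\mathbb E\big(e^{\langle v,\Pi s\rangle}-e^\varepsilon\big)_+,\qquad \hat D_\alpha(s)=\max_{v\in K}\frac{\log\mathbb E e^{\alpha\langle v,\Pi s\rangle}}{\alpha-1}.$$

**Theorem 1.** The mechanism $M(x)=q(x)+Y$ with $Y\sim\mathcal R(s)$ satisfies

$$\delta_M(\varepsilon)\le\hat\delta_s(\varepsilon),\qquad D_\alpha(M)\le\hat D_\alpha(s)\qquad(\varepsilon\ge0,\ \alpha>1). \tag{6}$$

*Proof.* For any density $f=e^{-U}$ with $U$ finite and convex, almost every $y$ satisfies

$$f(y-v)/f(y)\le e^{\langle v,\nabla U(y)\rangle}. \tag{7}$$

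Both $H_\varepsilon(Y+v\|Y)$ and $e^{(\alpha-1)D_\alpha(Y+v\|Y)}$ are expectations of nondecreasing functions of $f(Y-v)/f(Y)$. The function $\|y\|_s=\max_{P\in\mathbb G}\langle Ps,y\rangle$ is convex, and Proposition 1 identifies the score. ∎

### B. Optimality among All Mechanisms

Our main result is a converse to Theorem 1.

**Theorem 2.** Fix $p_0\ge2$ and put $\gamma=1/(20p_0)$. There are constants $C$ and $k_0$, depending only on $p_0$, with the following property. Let $k\ge k_0$, let $K\subset\mathbb R^k$ be symmetric, and let $M$ be any mechanism for the sum query. Let $\varepsilon_0>0$ and $B\ge\operatorname{err}_1(M)$ satisfy

$$\beta:=\frac{\Delta^2}{\varepsilon_0B^2}\le1.$$

Then there is a weight vector $s$ such that

$$\begin{aligned}
\hat\delta_s(\varepsilon)&\le\delta_M(\varepsilon)&&\text{for all }\varepsilon\ge\varepsilon_0,\\
\hat D_\alpha(s)&\le\max\{D_\alpha(M),\varepsilon_0\}&&\text{for all }\alpha\ge2,\\
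\operatorname{err}_p(\mathcal R(s))&\le\big(1+Ck^{-\gamma}+C\beta^{1/3}\big)\max\{\operatorname{err}_p(M),B\}&&\text{for all }p\in[1,p_0].
\end{aligned}$$

*Proof.* See Appendix B. ∎

The idea is as follows. We turn $M$ into symmetric additive noise and smooth it with a small Gaussian. We then take the conditional expectation of its score given the signs and ranks of the noise. The result has the form $\Pi a$, like a ranked Laplace score, and Jensen's inequality transfers the privacy guarantees to it. Gaussian integration by parts shows that, after local averaging, the tail sums of $a$ are essentially at least the reciprocal gaps between the sorted errors. By Proposition 1, the new noise has no larger gaps.

All approximations in this argument affect only the error. Nothing is added to $\delta$, so the theorem applies when $\delta$ is exponentially small or zero.

**Corollary 1.** Let

$$V^{\mathcal R}=\inf\{V(s):\ \hat\delta_s(\varepsilon)\le\delta\}, \tag{8}$$

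which is a convex program over weight vectors, and let $\beta=\Delta^2/(\varepsilon V^{\mathcal R})$. If $1/k$ and $\beta$ are below an absolute constant, then

$$V^*\le V^{\mathcal R}\le\big(1+Ck^{-1/40}+C\beta^{1/3}\big)V^*.$$

In particular, $V^{\mathcal R}/V^*\to1$ as $k\to\infty$ in each of the following cases:

1. $0\le\delta\le\varepsilon\to0$, uniformly over all symmetric $K$.
2. $\varepsilon$ is fixed, $\delta\to0$ at any rate or $\delta=0$, and $K$ is either an $\ell_p$ ball with fixed $p\in(1,\infty]$ or $K_b$ with $b\to\infty$.

Some condition on $\beta$ is necessary. For $K_1$ and $\delta=0$, program (8) returns i.i.d. Laplace noise, which staircase noise beats at fixed $\varepsilon$ [7].

Under pure DP, the constraint in (8) is simply $\max_{v\in K}\langle v,s\rangle\le\varepsilon$. For bounded contributions it reduces to one parameter.

**Corollary 2.** Let $K=K_b$ with $b\to\infty$, let $\delta=0$, and fix $\varepsilon$. For some $a\in[0,\varepsilon/b]$, the noise with density proportional to

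$$\exp\big(-a\|y\|_1-(\varepsilon-ab)\|y\|_\infty\big)$$

is $(\varepsilon,0)$-DP and has variance $(1+o(1))V^*$. For $b=k/2$ and large $k$, its variance is below $0.3\,k^2/\varepsilon^2$. The $K$-norm mechanism for the convex hull of $K_{k/2}$ has variance $(1/3+o(1))k^2/\varepsilon^2$.

*Proof of Corollaries 1 and 2.* See Appendix C. ∎

### C. Sub-Gaussian Tails

Ranked Laplace noise has exponential tails. Multiplying its density by a Gaussian, as the OSGT density does for Laplace noise, removes them at an arbitrarily small cost in variance.

**Proposition 3.** Let $\hat\delta_s(\varepsilon)\le\delta$ with $0<\delta<1$. Let $0<\eta<1$ and

$$\sigma=\frac{\Delta(\varepsilon+2t)}{\eta\varepsilon\sqrt{2t}}.$$

Adding $Y\sim\mathcal R((1-\eta)s,\sigma^2)$ is $(\varepsilon,\delta)$-DP. The variance is at most $V(s)/(1-\eta)^2$, and $\mathbb Ee^{\langle u,Y\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u\in\mathbb R^k$.

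*Proof.* By the Brascamp–Lieb inequality [23], a density proportional to $e^{-\|y\|_2^2/(2\sigma^2)}$ times a log-concave function has covariance at most $\sigma^2I$. This applies to every exponential tilt of $Y$, so it bounds the Hessian of $\log\mathbb Ee^{\langle u,Y\rangle}$. Since $\mathbb EY=0$, the last claim follows.

The law of $Y$ is $\mathcal R((1-\eta)s)$ reweighted by a decreasing function of $\|y\|_2^2$. Such a reweighting cannot increase $\mathbb E\|Y\|_2^2$.

The score of $Y$ is $(1-\eta)\Pi s+\eta\cdot Y/(\eta\sigma^2)$, with $\Pi$ uniform. By (7) and convexity, it suffices to prove

$$\mathbb E\big(e^{\langle v,Y\rangle/(\eta\sigma^2)}-e^\varepsilon\big)_+\le\delta\qquad(v\in K).$$

Applying (3) with $\alpha=1+2t/\varepsilon$ bounds the left side by $\exp(-2t+\alpha^2\Delta^2/(2\eta^2\sigma^2))=e^{-t}$. ∎

For fixed $\varepsilon$ and $\delta\to0$, the sub-Gaussian parameter is $\sigma^2=(1+o(1))V^{\mathcal N}/\eta^2$.

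### D. The Cost of Independent Noise

**Theorem 3.** Let $s$ be a weight vector, and let $p_0,\gamma$ be as in Theorem 2.

1. There is i.i.d. Laplace noise of variance at most $6V(s)$ that satisfies (6).
2. Suppose that every $v\in K$ has at most $b$ nonzero entries, with $b/k$ below an absolute constant. There is i.i.d. log-concave noise $Y$ that satisfies (6) and
$$\operatorname{err}_p(Y)\le\big(1+C(b/k)^\gamma\big)\operatorname{err}_p(\mathcal R(s))\qquad(1\le p\le p_0),$$
where $C$ depends only on $p_0$.
3. For $K=[-1,1]^k$, $\delta=0$, fixed $\varepsilon$ and $k\to\infty$, every private i.i.d. noise has variance at least $(6-o(1))V^*$.

*Proof.* See Appendix D. ∎

In the cases of Corollary 1, well-calibrated Laplace noise is therefore within a factor $6+o(1)$ of every mechanism. If each person affects only $o(k)$ answers, as in a collection of large histograms, i.i.d. noise is asymptotically optimal.

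### E. Comparison with the Gaussian Mechanism

Define

$$\chi=1-\max_{v\in K/\Delta}\ \sum_{i=1}^kv_i^2\,(1-tv_i^2)_+\ \in(0,1].$$

This quantity is small when $K$ contains a vector of nearly maximal length whose squared length comes almost entirely from entries much smaller than $\Delta/\sqrt t$.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Fix $\varepsilon>0$ and let $\delta\to0$. Uniformly over all $k\ge1$ and all symmetric $K$,

$$\big(1-14\chi-o(1)\big)V^{\mathcal N}\ \le\ V^*\ \le\ V^{\mathcal T}\ \le\ \big(1-c\chi^2+o(1)\big)V^{\mathcal N}.$$

*Proof.* See Appendix E. ∎

Hence the Gaussian mechanism is asymptotically optimal if and only if $\chi\to0$. If any mechanism improves on it by a constant factor, so does i.i.d. OSGT noise with $m/\sigma$ of order $\chi$.

For $K_b$, we have $\chi=\min\{1,t/b\}$. The advantage conjectured in [1] thus persists at leading order exactly when $\log(1/\delta)$ is at least a constant multiple of the number of counts that one person can change.

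## V. Conclusions

For symmetric sensitivity in high dimension, with noise large relative to the sensitivity, the design of an optimal mechanism reduces to choosing $k$ weights. Sub-Gaussian tails cost arbitrarily little variance, and independence costs at most a factor of 6.

The optimality statements are asymptotic and allow arbitrarily large datasets. We have not optimized the rates in Theorem 2, which are too slow to certify optimality at moderate $k$. The privacy and variance formulas hold for every $k$. We have not treated the maximum error over coordinates, or the cost of evaluating the constraint in (8) for a general $K$ when $\delta>0$.

## Appendix A: From Mechanisms to Scores

**Lemma 1.** Let $M$ be a mechanism for the sum query with $\operatorname{err}_1(M)<\infty$. There is a $\mathbb G$-invariant random vector $X$ such that $\operatorname{err}_p(X)\le\operatorname{err}_p(M)$ for all $p\ge1$, and

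$$H_\varepsilon(X+v\|X)\le\delta_M(\varepsilon),\qquad D_\alpha(X+v\|X)\le D_\alpha(M)$$

for all $v\in K$, $\varepsilon\ge0$ and $\alpha>1$.

*Proof.* Let $v_1,v_2,\dots$ be dense in $K$. Let the random dataset $x_N$ contain $v_1,\dots,v_N$ with independent multiplicities uniform on $\{1,\dots,N\}$. For $j\le N$, let $x_N^j$ contain one more copy of $v_j$. Put

$$X_N=M(x_N)-q(x_N),\qquad X_N^j=M(x_N^j)-q(x_N^j).$$

These two laws are within total variation distance $1/N$. Also, $X_N^j+v_j=M(x_N^j)-q(x_N)$. Joint convexity of $H_\varepsilon$ and of $e^{(\alpha-1)D_\alpha}$ therefore gives the stated divergence bounds for the pair $(X_N^j+v_j,X_N)$.

The first moments of $X_N$ are bounded, so a subsequence converges weakly to some $X$. For each $j$, the sequence $X_N^j$ has the same limit. Both divergences are jointly lower semicontinuous under weak convergence. For $D_\alpha$ this is proved in [24], and $H_\varepsilon$ is a supremum over continuous test functions with values in $[0,1]$.

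The bounds thus hold for $X$ and every $v_j$, and by semicontinuity for every $v\in K$. Fatou's lemma gives the moment bounds. Finally, replace $X$ by $\Pi X$, using joint convexity and the symmetry of $K$. ∎

**Lemma 2.** Let $X$ be as in Lemma 1, let $G\sim\mathcal N(0,I_k)$ be independent of it, and let $\tau>0$. Put $W=X+\tau G$ and $\kappa=\Delta^2/(2\tau^2)$. The score of $W$ is $S=\mathbb E[G\mid W]/\tau$. For all $v\in\operatorname{conv}K$,

$$\mathbb E\big(e^{\langle v,S\rangle-\kappa}-e^\varepsilon\big)_+\le\delta_M(\varepsilon),\qquad \mathbb Ee^{\alpha(\langle v,S\rangle-\kappa)}\le e^{(\alpha-1)D_\alpha(M)}. \tag{9}$$

*Proof.* Differentiating the density $f$ of $W$ gives the formula for $S$. For $v\in K$, Jensen's inequality gives

$$\frac{f(W-v)}{f(W)}=\mathbb E\Big[e^{\langle v,G\rangle/\tau-\|v\|_2^2/(2\tau^2)}\,\Big|\,W\Big]\ge e^{\langle v,S\rangle-\kappa}.$$

Adding $\tau G$ does not increase either divergence, so Lemma 1 proves (9) on $K$. Both left sides are convex in $v$. ∎

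## Appendix B: Proof of Theorem 2

Rescale so that $B=1$. Below, $C$ denotes constants depending only on $p_0$, and $k$ is large in terms of $p_0$. Set

$$\tau=\max\{\beta^{1/3},k^{-1/8}\}\le1,\qquad n=\lceil k^{7/8}\rceil,\qquad\eta=k^{-1/(16p_0)}.$$

Take $X,W,S,\kappa$ from Lemma 2.

*Step 1: Projecting the score on signs and ranks.* Write $W=\Pi_WW^\#$, where $\Pi_W\in\mathbb G$ and $0<W_1^\#<\dots<W^\#_k$. The density $f$ is $\mathbb G$-invariant. Hence $\Pi_W$ is uniform and independent of $W^\#$, and $\Pi_W^{-1}S=-\nabla\log f(W^\#)$.

Put $a=\mathbb E[\Pi_W^{-1}S]$, so that $\mathbb E[S\mid\Pi_W]=\Pi_Wa$. Jensen's inequality and Proposition 2 give

$$\mathbb E\varphi(\Pi s)\le\mathbb E\varphi(S)\qquad\text{for all }s\in\mathcal C(a)\text{ and convex }\varphi\ge0. \tag{10}$$

Let $R_i$ be the rank of $|W_i|$. Since $S=\mathbb E[G\mid W]/\tau$, every function $h$ satisfies

$$\frac1k\sum_{j=1}^kh(j/k)\,a_j=\frac1{k\tau}\sum_{i=1}^k\mathbb E\big[h(R_i/k)\operatorname{sgn}(W_i)\,G_i\big]. \tag{11}$$

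*Step 2: Relating $a$ to the error quantiles.* Define

$$F_X(y)=\frac1k\sum_i\mathbb P(|W_i|\le y\mid X),\qquad y\ge0.$$

This function is smooth, Lipschitz and strictly increasing, with $F_X(0)=0$. Let $g_X$ be its inverse, and put $g(u)=\mathbb Eg_X(u)$. By Jensen's inequality,

$$\int_0^1g(u)^p\,du\le\operatorname{err}_p(W)^p. \tag{12}$$

For $0\le u<u+w<1$, let $h(z)=\min\{1,(z-u)_+/w\}$. We claim that

$$\frac1k\sum_jh(j/k)\,a_j\ \ge\ \frac{w}{g(u+w)-g(u)}-\frac1{w\tau\sqrt k}. \tag{13}$$

Condition on $X$, so that the $W_i$ are independent. Given also $W_i$, the difference $R_i-kF_X(|W_i|)$ is a sum of $k-1$ independent centered indicators plus a number in $[0,1]$. Its second moment is at most $(k-1)/4+1\le k$. Since $h$ is $1/w$-Lipschitz, Cauchy–Schwarz shows that replacing $R_i/k$ by $F_X(|W_i|)$ changes (11) by at most $1/(w\tau\sqrt k)$.

The function $y\mapsto\operatorname{sgn}(y)h(F_X(|y|))$ is Lipschitz, because $h(F_X(0))=0$. By Gaussian integration by parts, the modified right side of (11), conditionally on $X$, equals

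$$\int_0^\infty h'(F_X(y))F_X'(y)^2\,dy=\frac1w\int_{g_X(u)}^{g_X(u+w)}F_X'(y)^2\,dy\ \ge\ \frac{w}{g_X(u+w)-g_X(u)}.$$

The inequality is Cauchy–Schwarz, since $F_X'$ has integral $w$ over this interval. Averaging over $X$ and using the convexity of $1/z$ proves (13).

Let $\lambda=\|a\|_1/k$. By (12), $g(1/2)\le2\operatorname{err}_1(W)\le4$. Taking $u=0$ and $w=1/2$ in (13) gives

$$\lambda\ge1/8-2k^{-3/8}\ge1/10.$$

*Step 3: Choosing the weights.* Put $\tilde a_i=n^{-1}\sum_{l=0}^{n-1}a_{i+l}$, where $a_j=0$ for $j>k$. Let $s$ be the increasing rearrangement of the vector with entries

$$(1-\eta)|\tilde a_i|+\eta\lambda.$$

The vector $\tilde a$ is an average of cyclic shifts of $a$ with some entries set to zero. The closure properties in Section III-B therefore give $s\in\mathcal C(a)$.

Sorting increases tail sums. The tail sums of $s$ thus satisfy

$$r_i\ge(1-\eta)\sum_{j\ge i}|\tilde a_j|+\frac{\eta(k-i+1)}{10}. \tag{14}$$

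For $i\le k-n$, let $d_i=g((i-1+n)/k)-g((i-1)/k)$. Apply (13) with $u=(i-1)/k$ and $w=n/k$ to get

$$\sum_{j\ge i}\tilde a_j=\sum_j\min\Big\{1,\frac{(j-i+1)_+}{n}\Big\}a_j\ \ge\ \frac n{d_i}-\frac{k^{3/2}}{n\tau}.$$

For large $k$ we have $\eta n^2\tau\ge k^{51/32}\ge10k^{3/2}$. The last term of (14) then absorbs the negative term, and

$$r_i\ge(1-\eta)\,n/d_i\qquad(i\le k-n). \tag{15}$$

*Step 4: Bounding the error.* Let $Z_i$ be the sorted magnitudes from Proposition 1. For $i\le k-n$, inequality (15) and telescoping give

$$\mathbb EZ_i\le\frac1{(1-\eta)n}\sum_{j\le i}d_j=\frac1{(1-\eta)n}\sum_{l=0}^{n-1}\Big[g\Big(\frac{i+l}k\Big)-g\Big(\frac lk\Big)\Big]\le\frac{g((i+n-1)/k)}{1-\eta}.$$

Since $g$ is increasing and $i+n-1\le k-1$, inequality (12) yields

$$\Big(\frac1k\sum_{i\le k-n}(\mathbb EZ_i)^p\Big)^{1/p}\le\frac{\operatorname{err}_p(W)}{1-\eta}.$$

For the same indices, the Marcinkiewicz–Zygmund inequality and (14) give

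$$\|Z_i-\mathbb EZ_i\|_{L^p}\le C\Big(\sum_{j\le i}r_j^{-2}\Big)^{1/2}\le\frac C{\eta\sqrt n}.$$

For the remaining $n$ indices, (14) gives $\|Z_i\|_{L^p}\le C\sum_j1/r_j\le C(\log k)/\eta$. Also, $\operatorname{err}_p(W)\le\operatorname{err}_p(M)+C\tau$. By the triangle inequality,

$$\operatorname{err}_p(\mathcal R(s))\le\frac{\operatorname{err}_p(M)+C\tau}{1-\eta}+\frac C{\eta\sqrt n}+\frac{C(n/k)^{1/p}\log k}{\eta}.$$

For $1\le p\le p_0$, this is at most $(1+Ck^{-\gamma}+C\beta^{1/3})\max\{\operatorname{err}_p(M),1\}$.

*Step 5: Removing the shift $\kappa$.* The final weight vector is $\rho s$, where $\rho=\varepsilon_0/(\varepsilon_0+2\kappa)$. This multiplies every error by $1/\rho=1+\beta/\tau^2\le1+\beta^{1/3}$, so the error bound keeps its form.

Fix $v\in K$ and put $T=\langle v,\Pi s\rangle$. For $\varepsilon\ge\varepsilon_0$ we have $\rho T-\varepsilon\le\rho(T-\kappa-\varepsilon)$. Since $\rho\le1$, this implies

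$$(e^{\rho T}-e^\varepsilon)_+\le(e^{T-\kappa}-e^\varepsilon)_+.$$

By (9) and (10), $\hat\delta_{\rho s}(\varepsilon)\le\delta_M(\varepsilon)$.

Similarly, $\mathbb Ee^{\alpha\rho T}\le(\mathbb Ee^{\alpha T})^\rho$. For $\alpha\ge2$, inequalities (9) and (10) give

$$\hat D_\alpha(\rho s)\le\rho\,\big(2\kappa+D_\alpha(M)\big)\le\max\{D_\alpha(M),\varepsilon_0\}.\qquad∎$$

## Appendix C: Proof of Corollaries 1 and 2

*Corollary 1.* Each $1/r_j$ is positive and convex in $s$, so (4) is convex. So is $\hat\delta_s(\varepsilon)$. Theorem 1 gives $V^*\le V^{\mathcal R}$.

Let $M$ be $(\varepsilon,\delta)$-DP with $\operatorname{err}_2(M)<\infty$. Apply Theorem 2 with $p_0=2$, $\varepsilon_0=\varepsilon$ and $B^2=\max\{\operatorname{err}_2(M)^2,V^{\mathcal R}/2\}$. It gives

$$V^{\mathcal R}\le\big(1+Ck^{-1/40}+C\beta^{1/3}\big)B^2.$$

Once the factor is below 2, we must have $B=\operatorname{err}_2(M)$. This proves the inequality.

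It remains to show $\beta\to0$ in the two cases. Let $s$ be feasible with mean weight $\lambda$. By Proposition 2, the constant vector $(\lambda,\dots,\lambda)$ is feasible. Thus $T=\lambda\sum_iv_i\xi_i$ satisfies $\mathbb E(T-\varepsilon)_+\le\delta$ for every $v\in K$.

In case 1, $\mathbb E|T|\le\varepsilon+2\delta\le3\varepsilon$. Khintchine's inequality gives $\lambda\Delta\le3\sqrt2\,\varepsilon$, and (5) gives $\beta\le54\varepsilon$.

In case 2, by (5) it suffices to show that $\lambda\Delta\to0$ uniformly over feasible $s$. Otherwise, constant weights $c_0/\Delta$ are feasible along a subsequence, for some fixed $c_0>0$.

For $K_b$, and for $\ell_p$ balls with $p\ge2$, the value $\Delta$ is attained at a vector whose nonzero entries are equal and growing in number. Then $T$ converges in law to $\mathcal N(0,c_0^2)$, contradicting $\delta\to0$. For $1<p<2$, take $v$ with $j$ entries equal to $\Delta j^{-1/p}$, where $j$ is fixed and $c_0j^{1-1/p}\ge\varepsilon+1$. This gives $\delta\ge2^{-j}$, again a contradiction. ∎

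*Corollary 2.* The constraint in (8) is $r_{k-b+1}\le\varepsilon$. Given a feasible $s$, put $a=s_{k-b+1}\le\varepsilon/b$. Monotonicity of $s$ gives

$$r_i\le\varepsilon-ab+a(k-i+1)\qquad\text{for every }i.$$

The right sides are the tail sums of the feasible vector $(a,\dots,a,a+\varepsilon-ab)$. This vector has no larger variance by (4), and it gives the stated density. Corollary 1 proves optimality.

For $b=k/2$, take $a=2\varepsilon/(3k)$. Then $r_i/\varepsilon\to4/3-2u/3$ uniformly as $i/k\to u$. By (4),

$$\frac{\varepsilon^2V(s)}{k^2}\to\frac94\int_0^1\log^2\!\Big(\frac2{2-u}\Big)du=\frac94\big(2-2\log2-\log^22\big)=0.2998\ldots$$

The $K$-norm noise is $\Gamma U/\varepsilon$, where $\Gamma$ is a standard gamma variable of shape $k+1$, and $U$ is independent and uniform on $\{\|y\|_\infty\le1,\ \|y\|_1\le k/2\}$ [8]. This set has half the volume of the cube. The law of large numbers therefore gives $\mathbb E\|U\|_2^2/k\to1/3$. ∎

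## Appendix D: Proof of Theorem 3

*Part 1.* Let $\lambda$ be the mean weight of $s$. Constant weights $\lambda$ give i.i.d. Laplace noise, which satisfies (6) by Theorem 1 and Proposition 2. Its variance is $2/\lambda^2\le6V(s)$ by (5).

*Part 2.* Put $h=\sqrt{b/k}$. Split $\{1,\dots,k\}$ into consecutive blocks with sizes between $hk$ and $4hk$. Let $\bar s$ be obtained by averaging $s$ over each block.

View $s$ as the step function $s(u)=s_{\lceil ku\rceil}$, and define

$$r(u)=\int_u^1s(w)\,dw,\qquad y(u)=\int_0^u\frac{dw}{r(w)}.$$

Define $\bar r$ and $\bar y$ from $\bar s$ in the same way. Let $Y_i^0=\xi_i\bar y(U_i)$, with independent uniform signs $\xi_i$ and independent $U_i$ uniform on $(0,1)$.

The density of $Y^0_i$ at $\pm\bar y(u)$ is $\bar r(u)/2$, and $\bar y(u)\to\infty$ as $u\to1$. Differentiation shows that the score is $\psi_i=\xi_i\bar s(U_i)$. Since $\bar s$ is nonnegative and nondecreasing, the density is log-concave, and it is positive on $\mathbb R$. We take $Y=Y^0/(1-h)$, whose score is $(1-h)\psi$.

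To prove privacy, fix $v\in K$. On its support, $\Pi\bar s$ consists of at most $b$ draws without replacement from $\bar s$, with independent signs. Given the earlier draws, the next one falls in a block $J$ with probability at least

$$(|J|-b)/k\ge(1-h)|J|/k.$$

We can therefore generate the draws with independent coins. With probability $1-h$, draw $i$ uses the block containing $\lceil kU_i\rceil$ and the sign $\xi_i$. Otherwise it uses the residual distribution on blocks and a fresh uniform sign.

Given all the pairs $(U_j,\xi_j)$, draw $i$ has conditional mean $(1-h)\psi_i$. For every convex $\varphi$, Jensen's inequality and Proposition 2 give

$$\mathbb E\varphi\big((1-h)\langle v,\psi\rangle\big)\le\mathbb E\varphi(\langle v,\Pi\bar s\rangle)\le\mathbb E\varphi(\langle v,\Pi s\rangle).$$

Together with (7), this proves (6) for $Y$.

For the error, note that $r$ is concave and nonincreasing, with $r(0)=\lambda$ and $r(1)=0$. The function $\bar r$ interpolates it linearly between the block endpoints. For $u\le1-\sqrt h$,

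$$\bar r(u)\ge r(u+4h)\ge(1-4\sqrt h)\,r(u).$$

For all $u$ we have $\bar r(u)\ge\lambda(1-u)$, so $\bar y(u)\le\lambda^{-1}\log(1/(1-u))$.

In Proposition 1, $\mathbb EZ_i\ge y((i-1)/k)$. This gives $\int_0^{1-1/k}y(u)^p\,du\le\operatorname{err}_p(\mathcal R(s))^p$. Splitting the integral of $\bar y^p$ at $1-\sqrt h$, we obtain

$$\operatorname{err}_p(Y^0)\le\frac{\operatorname{err}_p(\mathcal R(s))}{1-4\sqrt h}+\frac{Ch^{1/(2p)}\log(1/h)}\lambda.$$

By (5), $1/\lambda\le2\operatorname{err}_p(\mathcal R(s))$, and the claim follows.

*Part 3.* Apply the DP inequality to product events $E^k$ and to shifts with equal coordinates. This shows that each noise coordinate is $(\varepsilon/k,0)$-DP for sensitivity 1. As $\varepsilon'\to0$, the least variance of scalar $(\varepsilon',0)$-DP noise is $(2+o(1))/\varepsilon'^2$ [7]. So the variance is at least $(2-o(1))k^2/\varepsilon^2$.

The weights $(0,\dots,0,\varepsilon)$ are feasible and give the $\ell_\infty$ mechanism of [12]. By (4), $V^*\le(k+1)(k+2)/(3\varepsilon^2)$. ∎

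## Appendix E: Proof of Theorem 4

Rescale so that $\Delta=1$. Then

$$\chi=\min_{v\in K}\Big[1-\|v\|_2^2+\sum_iv_i^2\min\{1,tv_i^2\}\Big]. \tag{16}$$

*Upper bound.* The score $\psi$ of OSGT noise with $\sigma=1$ and offset $m$ is a standard Gaussian conditioned to have magnitude above $m$. Put $\pi_m=1-2Q(m)$ and $\omega=\pi_m/(1-\pi_m)$. Since $\cosh\ge1$,

$$\mathbb Ee^{z\psi}\le\frac{e^{z^2/2}-\pi_m}{1-\pi_m}\le\exp\Big(\frac{z^2}2+\omega\big(1-e^{-z^2/2}\big)\Big).$$

For $z\ge0$ we have $1-e^{-z}\le z-\frac13z\min\{1,z\}$. For i.i.d. scores $\psi_i$ and any $v\in K$, it follows from (16) that

$$\log\mathbb Ee^{\sqrt{2t}\sum_iv_i\psi_i}\le t\Big[(1+\omega)\|v\|_2^2-\frac\omega3\sum_iv_i^2\min\{1,tv_i^2\}\Big]\le t\Big(1+\omega-\frac{\omega\chi}3\Big).$$

Multiply the noise by

$$A=\frac{\varepsilon+t(2+\omega-\omega\chi/3)}{\varepsilon\sqrt{2t}},$$

which divides its score by $A$. Using (7), and (3) with $\alpha=A\sqrt{2t}\ge1$, shows that the resulting OSGT mechanism is $(\varepsilon,e^{-t})$-DP.

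As $m\to0$, we have $\omega=m\sqrt{2/\pi}+O(m^2)$, so (2) gives $V_m=1-\omega+O(\omega^2)$. The variance is therefore

$$A^2V_m=\frac{2t}{\varepsilon^2}\Big(1-\frac{\omega\chi}3+O(\omega^2)+O(\varepsilon/t)\Big).$$

Choose $m$ so that $\omega$ is a small absolute constant times $\chi$, and use (1).

*Lower bound.* Let $M$ be $(\varepsilon,\delta)$-DP with $\operatorname{err}_2(M)<\infty$. Apply Lemma 2 with $\tau=t^{1/4}$. Put

$$V=\operatorname{err}_2(M)^2+\sqrt t,\qquad\varepsilon'=\varepsilon+\frac1{2\sqrt t}.$$

By symmetry, $\mathbb EW_i^2\le V$ for every $i$.

Take a minimizer in (16) and set to zero its entries with $7tv_i^2>1$. The resulting vector $v$ lies in $\operatorname{conv}K$. With $T=\langle v,S\rangle$, equations (16) and (9) give

$$\sum_i(v_i^2-7tv_i^4)\ge1-7\chi,\qquad\mathbb E(T-\varepsilon')_+\le\delta. \tag{17}$$

Let $\theta=(2t-4t^{3/4})^{1/2}$, and define

$$N(w)=\max\Big\{\Big(\sum_iv_i^2w_i^2\Big)^{1/2},\ \tfrac23\sqrt V\Big\},\qquad z_i(w)=\frac{\theta v_iw_i}{N(w)},\qquad u_i(w)=v_i\tanh z_i(w).$$

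The vector field $u$ is bounded and Lipschitz. Gaussian integration by parts gives

$$\mathbb E\langle u(W),S\rangle=\mathbb E\operatorname{div}u(W). \tag{18}$$

We first bound the right side from below. Since $\operatorname{sech}^2z\ge(1-z^2)_+$, almost everywhere

$$\operatorname{div}u\ \ge\ \sum_i\frac{\theta v_i^2}{N}(1-z_i^2)_+\Big(1-\frac{v_i^2w_i^2}{N^2}\Big)\ \ge\ \frac{\theta\|v\|_2^2}N-\theta(\theta^2+1)\sum_i\frac{v_i^4w_i^2}{N^3}.$$

For $y>0$ we have $\min\{1/y,3/2\}\ge(3-y^2)/2$. Taking $y^2=\sum_iv_i^2W_i^2/V$, whose mean is at most 1, gives $\mathbb E[1/N]\ge1/\sqrt V$. Also, $\mathbb E[W_i^2/N^3]\le27/(8\sqrt V)$ and $\theta^2+1\le2t$. By (17),

$$\mathbb E\operatorname{div}u(W)\ge\theta(1-7\chi)/\sqrt V. \tag{19}$$

For the left side of (18), condition on the vector of magnitudes $|W|$. The signs $\xi_i$ of $W$ then have the uniform law $\mu$. Evaluate $z_i$ at $|W|$, and put $c_i=-v_i\,\partial_i\log f(|W|)$. Sign invariance of $f$ gives

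$$T=\sum_ic_i\xi_i,\qquad\langle u(W),S\rangle=\sum_ic_i\tanh z_i.$$

Define the tilted product law $\nu$ by $d\nu/d\mu=e^L$, where $L=\sum_i(z_i\xi_i-\log\cosh z_i)$. Then $\mathbb E_\nu T=\langle u(W),S\rangle$ and $\operatorname{Var}_\nu T\le\|c\|_2^2$.

We have $\|z\|_2\le\theta$ and $y\tanh y-\log\cosh y\le y^2/2$. Hence

$$\mathbb E_\nu L\le t-2t^{3/4},\qquad\operatorname{Var}_\nu L\le2t.$$

By Chebyshev's inequality, the event $E=\{L\le t-t^{3/4}\}$ satisfies $\nu(E^c)\le2/\sqrt t\le1/2$ for large $t$. Moreover,

$$\begin{aligned}
\nu(E)\,(\mathbb E_\nu T-\varepsilon')&=\mathbb E_\nu[(T-\varepsilon')\mathbf 1_E]+\mathbb E_\nu[(T-\mathbb E_\nu T)\mathbf 1_{E^c}]\\
&\le e^{t-t^{3/4}}\,\mathbb E_\mu(T-\varepsilon')_++\sqrt2\,t^{-1/4}\|c\|_2.
\end{aligned}$$

Divide by $\nu(E)$ and average over $|W|$. By Khintchine's inequality and (17), $\mathbb E\|c\|_2\le\sqrt2\,\mathbb E|T|\le\sqrt2(\varepsilon'+2\delta)$. Therefore

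$$\mathbb E\langle u(W),S\rangle\le\varepsilon'+2e^{-t^{3/4}}+4t^{-1/4}(\varepsilon'+2\delta)=\varepsilon+o(1). \tag{20}$$

Combining (18)–(20) gives

$$\operatorname{err}_2(M)^2+\sqrt t\ \ge\ (1-o(1))\,(1-7\chi)_+^2\,\frac{2t}{\varepsilon^2}.$$

The error terms depend only on $t$ and $\varepsilon$. Since $(1-7\chi)_+^2\ge1-14\chi$, the theorem follows from (1). ∎
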